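# Local Covering Numbers for Deep ReLU Networks with Applications to Network Transformation and Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Bölcskei showed that ReLU networks of width $W\ge 60$, depth $L\ge 60$, and weight magnitude $B\ge1$ have $L^p$ metric entropy of order $W^2L\log((W+1)^LB^L/\varepsilon)$. Their lower bound uses functions whose amplitude is exponential in the depth. We prove that the same order is attained inside the $L^p$-ball of radius $40\varepsilon$, for all $W\ge2$ and $L\ge6$, and that neither threshold can be lowered. More generally, for outputs bounded by $E\ge 40\varepsilon$, we establish a lower bound of order
$$W^2L\,\log\Big((W+1)^L\min\big\{B^L/\varepsilon,\ (E/\varepsilon)^p\big\}\Big),$$
where $B=\infty$ is allowed. We also give an upper bound of this order with one additional term. That term vanishes in the setting of Ou and Bölcskei, and is absorbed if $L$ or, for $E\ge1$, $\log B$ is polynomial in $W$. As applications, we obtain limits on network compression that hold for arbitrarily large weights, and the minimax rate of regression over network classes, jointly in width, depth, and sample size.

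## 1 Introduction

The limits of neural networks in approximation and estimation are governed by the size of the function classes they realize. Two measures of size are in common use, the Vapnik-Chervonenkis (VC) dimension and the covering number. For ReLU networks of width $W$ and depth $L$, Bartlett, Harvey, Liaw, and Mehrabian [3] give VC dimension upper bounds of order $W^2L^2\min\{\log(WL),W\}$. They also construct networks of depth $L$ with $O(W^2L)$ weights and VC dimension at least of order $W^2L^2\log W$.

Covering number upper bounds are classically derived by rounding the weights, see e.g. [2, 16]. Ou and Bölcskei [14, Theorem 2.1] proved that rounding is optimal up to absolute constants. For $W,L\ge60$, weights bounded by $B\ge1$, and $\varepsilon<1/2$, the metric entropy in every $L^p$-norm is of order
$$W^2L\log\big((W+1)^LB^L/\varepsilon\big).\tag{1}$$
Deng, Shen, and Xiong [7] subsequently found, for each fixed architecture with hidden widths at least two, the exact exponent of $1/\varepsilon$ in the $L^\infty$ covering number. Our concern, as in [14], is with bounds that are uniform in the architecture.

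The packing behind (1) consists of very large functions. Estimators, however, are usually truncated, and minimax lower bounds require packings of a small ball. For outputs truncated to $[-1,1]$ and arbitrary weights, [14, Theorem 7.1], refining [1], bounds the $L^2$ entropy by a multiple of
$$W^2L^2\log(WL)\log(1/\varepsilon),\tag{2}$$
with no accompanying lower bound. Recent work on regression continues to rely on (1) or on bounds of the form (2), see [11, 13].

This paper makes three contributions. First, we show that the entropy (1) is already present in a ball of radius $40\varepsilon$, and we replace the hypothesis $W,L\ge60$ by the optimal one, $W\ge2$ and $L\ge6$.

Second, we quantify the effect of a bound $E$ on the output. The factor $B^L/\varepsilon$ in (1) saturates at $(E/\varepsilon)^p$, so that the entropy now depends on $p$. In particular, (2) improves to
$$W^2L^2\log(WL)+W^2L\log(1/\varepsilon).$$
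Our bounds can fail to match only when the output constraint is active and the depth is superpolynomial in the width. The remaining factor is at most the one left open for the VC dimension in [3].

Third, we apply these bounds to network compression and to regression.

Section 2 states and proves the main theorem, and Sections 3 and 4 contain the applications. Notation and quoted results are collected in Appendix A, and two technical proofs are given in Appendix B.

### 1.1 Important Definitions

We use the network classes of [14]. The ReLU $\rho(x)=\max\{x,0\}$ is applied to vectors entrywise.

**Definition 1.1.** Let $d,W,L\in\mathbb N$ with $W\ge d$, and let $B\in[1,\infty]$. The class $\mathcal R(d,W,L,B)$ consists of the functions $[0,1]^d\ni x\mapsto z_\ell\in\mathbb R$, where $\ell\le L$ and
$$z_1=A_1x+b_1,\qquad z_{k+1}=A_{k+1}\rho(z_k)+b_{k+1}.$$
Here each $z_k$ has dimension at most $W$, and all entries of the $A_k$ and $b_k$ are real numbers of modulus at most $B$. We call $\ell$ the depth and $\rho(z_1),\dots,\rho(z_{\ell-1})$ the hidden layers.

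The condition $W\ge d$ is assumed throughout. We write $\mathcal T_E(y)=\max\{-E,\min\{E,y\}\}$, with $\mathcal T_\infty$ the identity.

**Definition 1.2.** For a class $\mathcal F$ and a norm, the covering number $N(\varepsilon,\mathcal F,\|\cdot\|)$ is the least number of closed $\varepsilon$-balls with centers in $\mathcal F$ that cover $\mathcal F$. An $\varepsilon$-packing is a subset of $\mathcal F$ with pairwise distances greater than $\varepsilon$. Its largest possible size is the packing number $M(\varepsilon,\mathcal F,\|\cdot\|)$.

Packing numbers are monotone in $\mathcal F$, and by [19, Lemma 5.5],
$$M(2\varepsilon,\mathcal F,\|\cdot\|)\le N(\varepsilon,\mathcal F,\|\cdot\|)\le M(\varepsilon,\mathcal F,\|\cdot\|).\tag{3}$$

## 2 Fully-connected ReLU Networks with Constrained Weights and Outputs

Let $p\in[1,\infty]$, $d,W,L\in\mathbb N$, $B\in[1,\infty]$, $\varepsilon\in(0,1/2)$, and $E\in[2\varepsilon,\infty]$. Abbreviate $\mathcal R=\mathcal R(d,W,L,B)$ and define the local class
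$$\mathcal R_{\rm loc}=\{f\in\mathcal R:\ 0\le f\le E,\ \|f\|_{p}\le40\varepsilon\}.$$
Further, set
$$H_B=\log\frac{(W+1)^LB^L}{\varepsilon},\qquad H_E=\log\Big((W+1)^L\Big(\frac E\varepsilon\Big)^p\Big),\qquad H=\min\{H_B,H_E\}.$$

**Theorem 2.1.** *Assume that $H<\infty$ and let $\Gamma=\min\{L,\,2^W,\,\lceil H_B/H\rceil\}$. There are absolute constants $c,C>0$ for which the following hold.*

*(i) For every distribution $P$ on $[0,1]^d$,*
$$\log M(\varepsilon,\mathcal T_E\circ\mathcal R,L^p(P))\le C\,W^2L\,(H+L\log\Gamma).\tag{4}$$

*(ii) If $W\ge2$, $L\ge6$, and $E\ge40\varepsilon$, then*
$$\log M(2\varepsilon,\mathcal R_{\rm loc},L^p)\ge c\,W^2L\,H.\tag{5}$$
*Hence, by (3), every class $\mathcal F$ with $\mathcal R_{\rm loc}\subseteq\mathcal F\subseteq\mathcal T_E\circ\mathcal R$ satisfies*
$$c\,W^2LH\le\log N(\varepsilon,\mathcal F,L^p)\le C\,W^2L\,(H+L\log\Gamma).\tag{6}$$

*(iii) The thresholds on $W$ and $L$ are optimal. Even for $E=\infty$ and $\mathcal F=\mathcal R$, the lower bound in (6) holds with no absolute constant $c>0$ if $W=1$, or if $L$ is any fixed integer below $6$.*

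*Proof.* The three parts are proved in Sections 2.1, 2.2, and 2.3. ∎

If $E=\infty$ or $p=\infty$, then $H=H_B$ and $\Gamma=1$. The two sides of (6) then both have the order (1). This contains [14, Theorem 2.1] and extends it to small balls and to the optimal range of widths and depths.

For $E=1$ we have $\Gamma\le\min\{L,2+\log B\}$. Thus, if $W\ge2$, $L\ge6$, $\varepsilon\le1/40$, and
$$\min\{L,\ 2+\log B\}\le W^\kappa\tag{7}$$
for some $\kappa\ge1$, then
$$\log N(\varepsilon,\mathcal T_1\circ\mathcal R,L^p)\asymp W^2L^2\log W+W^2L\,\min\Big\{\log\frac{B^L}{\varepsilon},\ p\log\frac1\varepsilon\Big\},$$
with constants depending on $\kappa$ only. The term $L\log\Gamma$ is also absorbed when $W$ is bounded and when $\varepsilon/E\le L^{-L}$. We do not know whether it can be dropped in general. For $W\ge 2$ it never costs more than a factor $1+\log\Gamma/\log W$. We have not optimized the constants.

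### 2.1 Proof of the Upper Bound in Theorem 2.1

The proof counts activation patterns on a random sample. Layerwise counting [3, 4] has the right dependence on the architecture, but gives the coefficient $W^2L^2$ in front of $\log(1/\varepsilon)$. Counting all possible polynomials at once [9] gives the coefficient $W^2L$, but at an additive cost of $W^3L^2$. Our first lemma combines the advantages of the two methods. Throughout this subsection, $S=L(W^2+W)\le2W^2L$.

**Definition 2.2.** A *scheme of degree $r\in\mathbb N$* examines $\theta\in\mathbb R^S$ in $L$ rounds. In each round it selects $W$ polynomials $q$ of degree at most $r$, depending only on the bits recorded in earlier rounds, and records the bits $1\{q(\theta)>0\}$. The resulting $WL$ bits form its *transcript*.

A family $(g_\theta)_{\theta\in\mathbb R^S}$ of Borel functions on $[0,1]^d$ *has degree $r$* if, for every $(x,y)\in[0,1]^d\times\mathbb R$, there is a scheme of degree $r$ whose transcript determines $1\{g_\theta(x)>y\}$.

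After padding with zeros, the networks of a fixed depth $\ell\le L$ form a family $(f_\theta)_{\theta\in\mathbb R^S}$, in which some coordinates of $\theta$ may be unused. This family has degree $L$. Indeed, round $k<\ell$ examines the entries of $z_k$, and round $\ell$ examines $z_\ell-y$. Given the earlier signs, these are polynomials in $\theta$ of degree at most $L$. Unused queries are set to the zero polynomial.

**Lemma 2.3.** *Consider $m\ge S$ schemes of degree $r$, all run on the same $\theta$. As $\theta$ ranges over $\mathbb R^S$, at most $(Dm/S)^S$ joint transcripts occur, where*
$$D=2e^2WLr\,\min\{4eWr,\,2^W\}^L.$$

*Proof.* See Appendix B.1. ∎

We convert this count into a packing bound by Dudley's sampling argument [8].

**Lemma 2.4.** *Let $p,E<\infty$ and let $(g_\theta)$ have degree $r\le L$. Then, with an absolute constant $C_1$,*
$$\log M\big(\varepsilon/2,\{\mathcal T_E\circ g_\theta:\theta\in\mathbb R^S\},L^p(P)\big)\le C_1S\big(H_E+L\log\min\{r,2^W\}\big).$$

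*Proof.* Let $h_i=\mathcal T_E\circ g_{\theta_i}$, $i=1,\dots,K$, be an $(\varepsilon/2)$-packing with $K\ge2$. Draw $x\sim P$ and, independently, $y$ uniformly from $(-E,E)$. For $i\ne j$, the bits $1\{g_{\theta_i}(x)>y\}$ and $1\{g_{\theta_j}(x)>y\}$ differ with probability
$$\frac{\|h_i-h_j\|_{L^1(P)}}{2E}\ge\frac{\|h_i-h_j\|^p_{L^p(P)}}{(2E)^p}\ge\omega:=\Big(\frac{\varepsilon}{4E}\Big)^p.$$
Put $u=K^{1/S}>1$ and draw $m=S\lceil2\ln(u)/\omega\rceil$ independent pairs $(x,y)$. Since $\binom K2e^{-m\omega}<1$, some sample distinguishes all the $\theta_i$. Lemma 2.3 now gives
$$u\le\frac{Dm}S\le\frac{D(2\ln u+1)}\omega\le\frac{3D\sqrt u}\omega .$$
Hence $\log K\le2S\log(3D/\omega)$. Finally, $E\ge2\varepsilon$ implies $\log(1/\omega)\le3p\log(E/\varepsilon)$, and
$$\log(3D)\le\log(6e^2WL^2)+L\log(4eW)+L\log\min\{r,2^W\}.$$
The first two terms on the right are $O(L\log(W+1))$. ∎

For finite $B$, the degree can be lowered on small cubes of parameters. The general idea of passing to Taylor polynomials before applying algebraic bounds is familiar from Yomdin's work [21].

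**Lemma 2.5.** *Let $B<\infty$, $r\in\mathbb N$, $\delta\in(0,1]$, and $\theta^0\in[-B,B]^S$. There is a family $(g_\theta)$ of degree $r$ such that*
$$\|f_\theta-g_\theta\|_\infty\le2\delta^{r+1}\big(2(W+1)B\big)^L$$
*whenever $\theta\in[-B,B]^S$ and $\|\theta-\theta^0\|_\infty\le\delta B$.*

*Proof.* Write $\theta=\theta^0+B\xi$ and $G=2(W+1)B$. For fixed $x$ and diagonal $0/1$ matrices $\Delta_k$, define vectors of polynomials in $\xi$ by
$$q_1=A_1x+b_1,\qquad q_{k+1}=A_{k+1}\Delta_kq_k+b_{k+1}.$$
Each weight is a polynomial in $\xi$ whose coefficients have absolute sum at most $2B$. By induction, this sum is at most $G^k$ for each entry of $q_k$. Let $\tilde q_k$ be the part of $q_k$ of degree at most $r$. For $\|\xi\|_\infty\le\delta$,
$$\|q_k(\xi)-\tilde q_k(\xi)\|_\infty\le\eta_k:=\delta^{r+1}G^k.$$
Choose $\Delta_k=\operatorname{diag}(1\{\tilde q_k(\xi)>0\})$ successively for $k<\ell$, and set $g_\theta(x)=\tilde q_\ell(\xi)$. This defines a family of degree $r$.

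Now let $\theta$ be as in the statement. If exactly one of two corresponding entries of $q_k(\xi)$ and $\tilde q_k(\xi)$ is positive, both have modulus at most $\eta_k$. Therefore $\|\Delta_kq_k(\xi)-\rho(q_k(\xi))\|_\infty\le\eta_k$. The errors $e_k=\|q_k(\xi)-z_k\|_\infty$ thus satisfy $e_1=0$ and $e_{k+1}\le WB(e_k+\eta_k)$. By induction $e_k\le\eta_k$, so $|f_\theta(x)-g_\theta(x)|\le2\eta_\ell\le2\eta_L$. ∎

We now prove (4). If $H=H_B$, we use that $\mathcal T_E$ is $1$-Lipschitz, together with (3) and the rounding bound (A1), to get
$$\log M(\varepsilon,\mathcal T_E\circ\mathcal R,L^p(P))\le\log N(\varepsilon/2,\mathcal R,L^\infty)\le60\,W^2LH.$$

Let therefore $H=H_E<H_B$, so that $p,E<\infty$. It suffices to treat each depth $\ell\le L$ separately, since taking the union adds at most $\log L$ to the bound. Put $r=\lceil H_B/H\rceil$. If $r\ge L$, which includes the case $B=\infty$, then (4) follows from Lemma 2.4 applied to $(f_\theta)$ with degree $L$.

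If $r<L$, set $\delta=2^{-\lceil3H\rceil}$. Then $\delta^r\le2^{-H_B}$, and $\delta\le2^{-L-3}$ because $H\ge L+1$. The error in Lemma 2.5 is consequently at most $\varepsilon/4$. Divide $[-B,B]^S$ into $\delta^{-S}\le2^{4SH}$ cubes of side length $2\delta B$. The members of an $\varepsilon$-packing whose parameters lie in one cube give rise to an $(\varepsilon/2)$-packing of the corresponding functions $\mathcal T_E\circ g_\theta$. By Lemma 2.4, the logarithm of the size of the whole packing is at most
$$4SH+C_1S(H+L\log\Gamma).$$
This proves (4).

### 2.2 Proof of the Lower Bound in Theorem 2.1

We build networks in three parts. The first stores on the order of $W^2L$ real numbers as slopes on disjoint sets. The second turns each slope into either the frequency of a sawtooth or the position of a spike. The third amplifies the result. Frequencies and positions can carry many bits without increasing the $L^p$-norm, which makes the packing local. This replaces the bit extraction that produces the order $W^2L^2\log W$ in [3, 13, 15], and it fits into width $2$ and depth $6$.

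Let $W\ge2$ and $L\ge6$, and put
$$v=\lfloor L/6\rfloor,\qquad w=L-2-2v,\qquad \Lambda(t)=\operatorname{dist}(t,2\mathbb Z).$$

**Lemma 2.6.** *There are an integer $n$ with $W^2v/400\le n\le W^2v$, sets $I_1,\dots,I_n\subseteq[0,1]$, and a function $\chi:\bigcup_iI_i\to[0,1]$ with the following properties.*

*(a) The $I_i$ are disjoint up to finitely many points and have measure at least $1/(2n)$. If $x$ is uniform on $I_i$, then $\chi(x)$ is uniform on $[0,1]$.*

*(b) Let $Y=1/(32n)$. For every $a\in[1/2,1]^n$, the function $g_a$ that equals $Ya_i\chi$ on $I_i$ and vanishes elsewhere belongs to $\mathcal R(1,W,v+2,1)$. It has a realization in this class with output bias of modulus at most $1/2$.*

*Proof.* See Appendix B.2. ∎

Since $w\ge4v-2$, $W\ge2$, and $L\ge6$, we have
$$W^wY\ge\frac{W^{4(v-1)}}{32v}\ge\frac1{32},\qquad w+1\ge\frac L2,\qquad v\ge\frac L{12}.\tag{8}$$

A *stage* is a function $\psi(y)=\sum_{j=1}^Wc_j\rho(y-y_j)$ with $|c_j|\le1$ and $y_j\in[0,1/2]$. We call $F$ *admissible* if
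$$F=\gamma\cdot\rho\circ\psi_s\circ\dots\circ\psi_1$$
for stages $\psi_1,\dots,\psi_s$ with $1\le s\le v$, and a gain $0\le\gamma\le W^wB^{w+1}$. Every admissible $F$ is nonnegative and has $F(0)=0$.

**Lemma 2.7.** *Let $F$ be admissible, $Q\ge16$, and $\alpha_1,\dots,\alpha_Q\in[1/2,1]$. Suppose that the functions $\varphi_k(t)=F(Y\alpha_kt)$ on $[0,1]$ satisfy*
$$\varphi_k\le E,\qquad\|\varphi_k\|_p\le40\varepsilon,\qquad\|\varphi_k-\varphi_{k'}\|_p\ge8\varepsilon\quad(k\ne k').\tag{9}$$
*Then $\log M(2\varepsilon,\mathcal R_{\rm loc},L^p)\ge\frac n4\log Q$.*

*Proof.* We may assume $B<\infty$, since any finite gain is admissible for large enough $B$. We first show that $F\circ g_a\in\mathcal R(1,W,L,B)$.

Each stage appended to $g_a$ adds one hidden layer. All weights remain bounded by $1$, because the output bias of $g_a$ and the $y_j$ are at most $1/2$ in modulus, and stages have no output bias. Let $\Psi$ be the output of the last stage.

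We amplify by repeating neurons, as in [15]. Append a hidden layer consisting of $W$ copies of $\rho(B\Psi)$. Then append $w-1$ hidden layers of width $W$, in which each neuron computes $B$ times the sum of the preceding layer. Output weights in $[0,B]$ now produce every gain in $[0,W^wB^{w+1}]$. In total there are at most $(v+1)+v+w=L-1$ hidden layers.

For $a\in\{\alpha_1,\dots,\alpha_Q\}^n$, define $f_a(x)=F(g_a(x_1))$ on $[0,1]^d$. This function equals $\varphi_k(\chi(x_1))$ if $x_1\in I_i$ and $a_i=\alpha_k$, and vanishes if $x_1\notin\bigcup_iI_i$. By Lemma 2.6(a) and (9), $f_a\in\mathcal R_{\rm loc}$.

If $a$ and $a'$ differ in more than $n/2$ positions, the corresponding sets $I_i$ have total measure greater than $1/4$. Hence $\|f_a-f_{a'}\|_p>2\varepsilon$. At most $2^nQ^{n/2}$ words differ from a given word in at most $n/2$ positions. Greedy selection therefore yields a $2\varepsilon$-packing of size at least $(Q/4)^{n/2}\ge Q^{n/4}$. ∎

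Write $M_{\rm loc}=M(2\varepsilon,\mathcal R_{\rm loc},L^p)$ and assume $E\ge40\varepsilon$. We begin with frequencies.

**Lemma 2.8.** *There is an absolute constant $c_1>0$ such that $\log M_{\rm loc}\ge c_1W^2L^2\log(W+1)$.*

*Proof.* The constant functions $0$ and $\min\{1,40\varepsilon\}$ show that $M_{\rm loc}\ge2$. This settles the finitely many pairs $(W,L)$ with $W^v<2^{40}$. Assume from now on that $W^v\ge2^{40}$.

Let $m=2\lfloor W^{1/4}\rfloor$ and $\mu=\lfloor W/m\rfloor$. Then $W^{1/4}\le m\le\min\{W,2W^{1/4}\}$ and $\mu\ge W/(2m)$. For $0<Z\le1/2$, the function
$$\sigma_Z(y)=\tfrac12\rho(y)+\sum_{j=1}^{m-1}(-1)^j\rho(y-jZ/m)$$
is a stage and equals $\frac Z{2m}\Lambda(my/Z)$ on $[0,Z]$. Repeating each term $\mu$ times shows that $\mu\sigma_Z$ is a stage as well.

Compose $\sigma_Z$ for $Z=Y,\,Y/(2m),\dots,Y/(2m)^{v-1}$, applied in this order, and multiply the last stage by $\mu$. As in the sawtooth construction of [18], we have $\Lambda(m\Lambda(t))=\Lambda(mt)$. The composition therefore equals $\mu Y(2m)^{-v}\Lambda(m^vy/Y)$ on $[0,Y]$. With gain $W^w$, its amplitude is, by (8),
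$$\frac{W^wY\mu}{(2m)^v}\ge\frac{W^{4(v-1)+1}}{32v\,(4W^{1/4})^{v+1}}=\frac{W^{1/2}}{512v}\Big(\frac{W^{15/4}}4\Big)^{v-1}\ge\frac{W^{v/2}}{512v}\ge20.$$
The last step uses $v\le\log(W^v)$ and $W^v\ge2^{40}$. Since $40\varepsilon<20$, some admissible $F$ equals $40\varepsilon\Lambda(m^vy/Y)$ on $[0,Y]$.

Take the numbers $k/m^v$, for integers $m^v/2<k\le m^v$, as the $\alpha$'s in Lemma 2.7. There are $Q=m^v/2\ge W^{v/5}\ge16$ of them, and they give the functions $40\varepsilon\Lambda(kt)$. The Fourier series
$$\Lambda(t)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jt)}{j^2}$$
shows that, for $k<k'$,
$$\|\Lambda(k\,\cdot)-\Lambda(k'\,\cdot)\|_p\ge\Big|\int_0^1\big(\Lambda(kt)-\Lambda(k't)\big)\cos(\pi kt)\,dt\Big|=\frac2{\pi^2}>\frac15.$$
Thus (9) holds, and $\log M_{\rm loc}\ge\frac{nv}{20}\log W$. The claim follows from $n\ge W^2v/400$ and (8). ∎

We turn to spike positions. Put $X=\min\{B^L/\varepsilon,(E/\varepsilon)^p\}$, so that
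$$H=L\log(W+1)+\log X.$$

**Lemma 2.9.** *If $2^{100}\le X<\infty$, then $\log M_{\rm loc}\ge\frac n{40}\log X$.*

*Proof.* Let $Q=\lceil X^{1/10}\rceil$, so that $16\le Q\le2^{-9}X^{1/5}$. Consider the stage
$$\psi(y)=\tfrac12\rho\Big(y-\frac Y2\Big)-\rho\Big(y-\frac Y2-\frac Y{8Q}\Big).$$
The function $\rho\circ\psi$ is a triangular spike of height $Y/(16Q)$ supported on $[\frac Y2,\frac Y2+\frac Y{4Q}]$. We amplify it to the height
$$\lambda=16\varepsilon(4Q)^{1/p}\le64\varepsilon Q.$$
By (8), the required gain is
$$\frac{16Q\lambda}Y\le2^{15}\varepsilon Q^2W^w\le\varepsilon X^{1/2}W^w\le B^{L/2}W^w\le B^{w+1}W^w.$$
The amplified spike $F$ is therefore admissible. Moreover $\lambda\le E$. This is clear for $p=\infty$. For $p<\infty$, it follows from $(4Q)^{1/p}\le(E/\varepsilon)^{1/5}\le E/(16\varepsilon)$, which uses $E/\varepsilon\ge32$.

For $k=1,\dots,Q$, set $t_k=\frac12+\frac{k-1}{2Q}$ and $\alpha_k=1/(2t_k)$. Then $\varphi_k$ is a triangular spike of height $\lambda$ on $[t_k,\,t_k+\frac{t_k}{2Q}]$. These intervals lie in $[1/2,1]$, have disjoint interiors, and have lengths between $1/(4Q)$ and $1/(2Q)$.

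A spike of height $\lambda$ on an interval of length $l$ has $L^p$-norm $\lambda(l/(p+1))^{1/p}$, read as $\lambda$ for $p=\infty$. Since $1\le(p+1)^{1/p}\le2$, we get $8\varepsilon\le\|\varphi_k\|_p\le32\varepsilon$. As the spikes do not overlap, (9) holds and Lemma 2.7 applies. ∎

We can now prove (5). If $X<2^{100}$, then $H\le101L\log(W+1)$ and Lemma 2.8 suffices. Otherwise, we average the bounds of Lemmas 2.8 and 2.9 and use $n\ge W^2L/4800$.

### 2.3 Proof of the Optimality of the Thresholds in Theorem 2.1

Take $d=1$, $B=1$, $E=\infty$, and $\varepsilon=1/4$. For every $p$, the covering number of $\mathcal R$ is at most $M(1/4,\mathcal R,L^\infty)$.

If $W=1$, every $f\in\mathcal R$ is $1$-Lipschitz and satisfies $|f(0)|\le L$. The functions $f-f(0)$ lie in a compact subset of $C([0,1])$ that does not depend on $L$. The packing number is thus $O(L)$, and its logarithm is $O(\log(2L))$. On the other hand, $W^2LH\ge L^2$.

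Now let $L\le5$. Denote by $\mathcal C_K$ the convex functions on $[0,1]$ that are $K$-Lipschitz and bounded by $K$ in modulus. The entries of $z_1$ lie in $\mathcal C_2-\mathcal C_2$. The identity
$$\rho(g-h)=\max\{g,h\}-h$$
shows that the ReLU preserves $\mathcal C_K-\mathcal C_K$. For $K\ge1$, an affine combination of $W$ such differences, with coefficients and bias in $[-1,1]$, lies in $\mathcal C_{(W+1)K}-\mathcal C_{(W+1)K}$. Hence $\mathcal R\subseteq\mathcal C_K-\mathcal C_K$ with $K=2(W+1)^{L-1}$. Bronshtein's bound (A4) gives
$$\log M(1/4,\mathcal R,L^\infty)\le2\log N(1/16,\mathcal C_K,L^\infty)=O\big((W+1)^{(L-1)/2}\big)=O(W^2).$$
Since $W^2LH\ge W^2\log(W+1)$, the lower bound in (6) fails as $W\to\infty$.

## 3 Neural Network Transformation

The compression bound [14, Corollary 3.2] depends on the weight magnitude of the compressed network. At a fixed accuracy, it does not exclude that very large weights make up for a smaller architecture. Theorem 2.1 gives a bound without this dependence.

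**Corollary 3.1.** *Let $W\ge2$, $L\ge6$, and $\varepsilon\in(0,1/80]$. Suppose that for every $f\in\mathcal R(d,W,L,1)$ with values in $[0,1]$ there is an $\tilde f\in\mathcal R(d,\widetilde W,\widetilde L,\infty)$ with $\|f-\tilde f\|_1\le\varepsilon$. Then, with an absolute constant $c>0$,*
$$\widetilde W^2\widetilde L\,\log\frac{\big((\widetilde W+1)\widetilde L\big)^{\widetilde L}}\varepsilon\ \ge\ c\,W^2L\,\log\frac{(W+1)^L}\varepsilon .$$

*Proof.* Apply (5) with $p=B=E=1$ and with $2\varepsilon$ in place of $\varepsilon$. This gives a $4\varepsilon$-packing of $[0,1]$-valued functions whose log-cardinality is at least a constant multiple of $W^2L\log((W+1)^L/\varepsilon)$. Truncation does not increase the approximation error, so the corresponding functions $\mathcal T_1\circ\tilde f$ are more than $2\varepsilon$ apart. Now apply (4) to the second class, with $p=E=1$ and $B=\infty$. ∎

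For example, if $\widetilde W\le W$ and $\widetilde L\le L\le W^\kappa$, then $\widetilde W^2\widetilde L\ge c\,W^2L/(1+\kappa)$. The number of weights can then be reduced by at most a constant factor, however large the new weights are.

## 4 Optimal Rates in Nonparametric Regression

Let $\mathcal G=\{g\in\mathcal R(d,W,L,B):\|g\|_\infty\le1\}$. In this section, $n$ denotes the sample size. We observe $(x_i,g(x_i)+\xi_i)_{i=1}^n$, where the $x_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard Gaussian, and all these variables are independent. Define
$$\mathfrak M_n=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|_2^2,\qquad r_n=\min\Big\{1,\ \frac{W^2L\log((W+1)^Ln)}n\Big\}.$$
An asymptotic lower bound for Gaussian regression over network classes is given in [7]. The following bounds are uniform in the architecture and the sample size.

**Corollary 4.1.** *Let $W\ge2$, $L\ge6$, $B\in[1,\infty]$, and $n\in\mathbb N$. Then $\mathfrak M_n\ge c\,r_n$. If (7) holds, then also $\mathfrak M_n\le C\kappa\,r_n$. The constants $c,C>0$ are absolute.*

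*Proof.* We begin with the upper bound. If $r_n=1$, take $\hat g=0$. Otherwise $\varepsilon=n^{-1/2}<1/2$. By (3), (4), and (7), the class $\mathcal G$ has an $\varepsilon$-covering in $L^2$ of log-cardinality $O(\kappa W^2L\log((W+1)^Ln))$. By (A5), least squares over this covering attains the claimed risk.

For the lower bound, put $\varepsilon^2=c_0r_n$, with an absolute constant $c_0\le1/1600$ chosen below. Take $\mathcal R_{\rm loc}$ with $p=2$ and $B=E=1$. It is a subset of $\mathcal G$, and $H=\log((W+1)^L/\varepsilon)$. Let $K$ be the size of a largest $2\varepsilon$-packing of $\mathcal R_{\rm loc}$. By (5), $\log K\ge c_2W^2LH$ with $c_2>0$ absolute. The constants $0$, $20\varepsilon$, and $40\varepsilon$ show that $K\ge3$.

Using $\log(W+1)\le W$ and $\log n\le2\sqrt n$, we find
$$\varepsilon^2\le r_n\le\frac{3W^3L^2}{\sqrt n}\le\frac{(W+1)^{2L}}{\sqrt n}.$$
Hence $\log n\le4H$, and so $nr_n\le5W^2LH$. For $g\in\mathcal R_{\rm loc}$, the Kullback-Leibler divergence of the law of the data under $g$ from that under the zero function is
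$$\frac n2\|g\|_2^2\le800\,c_0\,nr_n\le\frac{4000\,c_0}{c_2}\log K.$$
Choose $c_0$ so small that this is at most $\frac1{10}\ln K$. Fano's inequality (A6) then yields
$$\mathfrak M_n\ge\varepsilon^2\Big(\frac9{10}-\frac{\ln2}{\ln3}\Big)\ge\frac{c_0r_n}4 .\qquad∎$$

## A Notation and Auxiliary Results

We write $\log$ for the binary and $\ln$ for the natural logarithm. Unless a distribution is indicated, $L^p$ and $\|\cdot\|_p$ refer to Lebesgue measure on the unit cube, and $\|\cdot\|_\infty$ is the supremum norm. The following known results are used.

**(A1)** [14, Theorem 2.1]. For $1\le B<\infty$ and $\varepsilon\in(0,1/2)$,
$$\log N(\varepsilon,\mathcal R(d,W,L,B),L^\infty)\le30W^2L\log\big((W+1)^LB^L/\varepsilon\big).$$

**(A2)** [2, Theorem 8.3], a variant of [20]. Let $q_1,\dots,q_k$ be polynomials of degree at most $r\ge1$ in $S\le k$ variables. The vector $(1\{q_i(\theta)>0\})_{i\le k}$ takes at most $2(2ekr/S)^S$ values.

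**(A3)** [12]. The common zero set in $\mathbb R^S$ of polynomials of degree at most $r\ge1$ has at most $r(2r-1)^{S-1}\le(2r)^S$ connected components.

**(A4)** [5]. For $0<\varepsilon\le K$, we have $\log N(\varepsilon,\mathcal C_K,L^\infty)\le C\sqrt{K/\varepsilon}$ with $C$ absolute.

**(A5)** [14, Theorem 4.1]. In the model of Section 4, let $\mathcal F$ be a finite class of functions bounded by $1$, one of which is within $L^2$-distance $\varepsilon<1/2$ of $g$. The least squares estimator over $\mathcal F$ has risk at most $C(\varepsilon^2+(1+\log|\mathcal F|)/n)$ with $C$ absolute.

**(A6)** [19, Section 15.3]. Suppose that $\mathcal G$ contains a $2\varepsilon$-packing in $L^2$ of size $K\ge2$, and that the corresponding laws of the data have Kullback-Leibler divergence at most $I$ from a fixed law. Then $\mathfrak M_n\ge\varepsilon^2(1-(I+\ln2)/\ln K)$.

## B Further Proofs

### B.1 Proof of Lemma 2.3

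First consider exactly $S$ schemes. Once the outcomes of the earlier rounds are fixed, a round examines $SW$ fixed polynomials. By (A2) and the trivial bound, it has at most $\min\{4eWr,2^W\}^S$ outcomes. Thus $S$ schemes have at most
$$\min\{4eWr,2^W\}^{SL}\tag{10}$$
joint transcripts.

We reduce the general case to this one by a perturbation argument in the manner of [20]. Index all potential queries $q_\alpha$ by the finitely many tuples $\alpha$ consisting of a scheme, a round, the earlier bits of that scheme, and a position within the round. For every joint transcript $\tau$ that occurs, fix a parameter $\theta_\tau$ producing it. Choose $\gamma>0$ smaller than all positive values $q_\alpha(\theta_\tau)$.

Next, choose thresholds
$$0<\gamma_\alpha^0<\gamma/2<\gamma_\alpha^1<\gamma$$
such that no $\theta$ satisfies $q_\alpha(\theta)\in\{\gamma_\alpha^0,\gamma_\alpha^1\}$ for more than $S$ indices $\alpha$. Almost every choice has this property, because the image of a polynomial map $\mathbb R^S\to\mathbb R^{S+1}$ is a null set.

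Define a closed set $K_\tau\subseteq\mathbb R^S$ by imposing one constraint for each query $\alpha$ made along $\tau$. The constraint is $q_\alpha\ge\gamma^1_\alpha$ if the recorded bit is $1$, and $q_\alpha\le\gamma_\alpha^0$ if it is $0$. Then $\theta_\tau\in K_\tau$. The sets $K_\tau$ are pairwise disjoint. Indeed, in the first round in which two transcripts of a scheme differ, they impose incompatible constraints on the same $q_\alpha$.

Choose a point of $K_\tau$ at which the set $J$ of constraints holding with equality is as large as possible. Then $|J|\le S$. Let $Z$ be the algebraic set defined by these equalities, with $Z=\mathbb R^S$ if $J$ is empty. By maximality, all other constraints are strict at every point of $Z\cap K_\tau$. Hence $Z\cap K_\tau$ is nonempty, closed, and relatively open in $Z$. It follows that $K_\tau$ contains a connected component of $Z$, and by disjointness this component determines $\tau$.

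The component is specified by the following data:

1. A set of $S$ schemes that includes all those contributing to $J$. There are at most $(em/S)^S$ choices.
2. The joint transcript of these schemes at $\theta_\tau$. The number of choices is bounded by (10).
3. The subset $J$ of the $SWL$ constraints belonging to this transcript. There are at most $\sum_{j\le S}\binom{SWL}j\le(eWL)^S$ choices.
4. A component of $Z$. By (A3), there are at most $(2r)^S$ choices.

The product of these bounds is $(Dm/S)^S$. ∎

### B.2 Proof of Lemma 2.6

**Widths $2\le W\le9$.** We use a max-min string, as in [10]. Let $n=\lceil v/2\rceil$, $x_i=i/n$, $I_i=[x_{i-1},x_i]$, and $\chi(x)=\Lambda(2nx)$. The bounds on $n$ and property (a) are immediate. Define the affine functions
$$l_0=0,\qquad l_{2i-1}(x)=\frac{a_i}{16}(x-x_{i-1}),\qquad l_{2i}(x)=\frac{a_i}{16}(x_i-x),$$
and set
$$G_0=0,\qquad G_{2i-1}=\max\{G_{2i-2},l_{2i-1}\},\qquad G_{2i}=\min\{G_{2i-1},l_{2i}\}.$$

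We claim that $G_{2i}=g_a$ on $[0,x_i]$ and $G_{2i}=l_{2i}$ on $[x_i,1]$. This holds for $i=0$, so assume it for $i-1$. On $[0,x_{i-1}]$ we have $l_{2i-1}\le0\le g_a\le Y\le l_{2i}$, where the last inequality uses $a_i\ge1/2$. The function is therefore unchanged there. On $[x_{i-1},1]$ we have $G_{2i-2}\le0\le l_{2i-1}$, so $G_{2i}=\min\{l_{2i-1},l_{2i}\}$. This proves the claim, and in particular $G_{2n}=g_a$.

With $s_j=(-1)^{j-1}$, we have $G_j=l_j+s_ju_j$, where
$$u_0=0,\qquad u_j=\rho\big(s_j(l_{j-1}-l_j)-u_{j-1}\big).$$
Take $(\rho(x),u_j)$ as hidden layer $j$, for $j\le2n\le v+1$, and $l_{2n}-u_{2n}$ as the output. All weights have modulus at most $1$, and the output bias lies in $[0,1/16]$.

**Widths $W\ge10$.** We adapt the two-layer mechanism of [6, 17], which is also used in [15]. The point here is to keep all slopes of constant order. Set
$$u=\lfloor W/10\rfloor\ge\frac W{20},\qquad n=u^2v,\qquad\beta=\frac1{4uv},\qquad h=\frac\beta{2u}=\frac1{8n}.$$
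For $k=1,\dots,uv$, consider the block $J_k=[(3k-2)\beta,3k\beta]$ and, on it, the tent $T_k(x)=\beta-|x-(3k-1)\beta|$. We index the sets $I_i$ and the entries of $a$ by pairs $(k,j)$ with $1\le j\le u$, and define
$$I_{k,j}=\{x\in J_k:(2j-2)h\le T_k(x)\le2jh\},\qquad\chi=\Lambda(T_k/h)\ \text{ on }J_k.$$
Each $I_{k,j}$ has measure $4h=1/(2n)$, and (a) holds.

Divide the blocks into $v$ groups, where group $i$ consists of the blocks with $(i-1)u<k\le iu$. For $j\le u$ and $\nu\in\{0,1,2\}$, let $\zeta_{i,j,\nu}$ be the continuous function that equals
$$\tfrac12a_{k,j}\big(T_k(x)-(2j-2+\nu)h\big)$$
on each block $J_k$ of group $i$, vanishes outside $[3(i-1)u\beta,(3iu+1)\beta]$, and is affine on each of the remaining $u+1$ gaps of length $\beta$.

Its values at the ends of these blocks lie in $[-\beta/2,0]$. It is therefore nonpositive off the blocks of group $i$, and all its slopes have modulus at most $1/2$. Consequently, it is a linear combination, with coefficients in $[-1,1]$, of the $3u+2$ functions
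$$\rho(x-l\beta),\qquad 3(i-1)u\le l\le3iu+1.\tag{11}$$
All knots $l\beta$ lie in $[0,1]$. Now put
$$\phi_i=\sum_{j=1}^u\Big(\tfrac12\rho(\zeta_{i,j,0})-\rho(\zeta_{i,j,1})+\tfrac12\rho(\zeta_{i,j,2})\Big).$$
If $k$ belongs to group $i$, then $\phi_i=\frac h4a_{k,j}\chi=Ya_{k,j}\chi$ on $I_{k,j}$. Off the blocks of group $i$, we have $\phi_i=0$. Thus $\phi_i\ge0$ and $g_a=\phi_1+\dots+\phi_v$.

For $i=1,\dots,v+1$, let hidden layer $i$ consist of the following neurons:

- one neuron carrying $x$;
- the $3u+2$ neurons (11), if $i\le v$;
- the $3u$ neurons $\rho(\zeta_{i-1,j,\nu})$, if $i\ge2$;
- one neuron carrying the nonnegative sum $\phi_1+\dots+\phi_{i-2}$, which is empty for $i\le2$.

The output is $(\phi_1+\dots+\phi_{v-1})+\phi_v$ and has zero bias. The width is at most $6u+4\le W$, and all weights have modulus at most $1$. ∎
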